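# Predictive power of principal components for multi-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artemiou and Li (2013) showed that, in a randomly oriented single-index model, the $i$th principal component is more correlated with the response than the $j$th with probability $(2/\pi)\arctan[(\lambda_i/\lambda_j)^{1/2}]$. They left open the case of $d>1$ indices. Under either of their invariance assumptions we prove that the formula holds, uniformly over link functions, up to an error of order $\{(d-1)/p\}^{1/2}$ times a measure of the shape of the spectrum. This order is optimal. For normal coefficients, a regular spectrum and $d/p\to\alpha>0$, we determine the exact set of limits of the probability. This yields an explicit critical value of $\alpha$. Below it the higher-ranking component is favored under every link, and above it a bounded smooth link reverses the tendency.

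*Key words and phrases.* Multi-index model; Principal component regression; Rotation invariance; Stein's method; Sufficient dimension reduction.

## 1 Introduction

Principal components are computed without reference to a response, and yet the leading ones are routinely used to predict it. Cook (2007) reviews the long dispute over this practice. Li (2007) conjectured a probabilistic explanation, which Artemiou and Li (2009) and Ni (2011) established for linear regression.

Let $X$ be a $p$-dimensional predictor whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_p>0$ and eigenvectors $v_1,\dots,v_p$. Suppose that
$$E(Y\mid X,\beta,\Sigma)=E(Y\mid\beta^\top X,\beta,\Sigma),\tag{1}$$
where the $p\times d$ matrix $\beta$ is randomly oriented relative to $\Sigma$. For $i<j$ write
$$P_{ij}=P\{\operatorname{corr}^2(Y,v_i^\top X\mid\beta,\Sigma)>\operatorname{corr}^2(Y,v_j^\top X\mid\beta,\Sigma)\},\qquad \tau(t)=\frac2\pi\arctan\sqrt t .$$
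The main theorem of Artemiou and Li (2013) states that $P_{ij}=\tau(\lambda_i/\lambda_j)$ when $d=1$. In their discussion they suggest that something similar may be true for a matrix $\beta$, which is the general setting of sufficient dimension reduction.

In this paper we answer that question. Theorem 1 implies that, for $p\ge4$ and $r=\lfloor p/4\rfloor$,
$$|P_{ij}-\tau(\lambda_i/\lambda_j)|\le C\,\frac{\lambda_1-\lambda_p}{\lambda_r-\lambda_{p+1-r}}\sqrt{\frac{d-1}{p}},$$
where $C$ is an absolute constant. This holds for every link and every pair of components, including the leading ones. At $d=1$ it is the theorem of Artemiou and Li.

Theorem 2 describes what replaces the arctangent formula when $d/p\to\alpha\in(0,1)$ and $\beta$ has normal entries. Suppose the spectrum has a regular limit $F$, and $\lambda_i\to x$, $\lambda_j\to y<x$. As the link varies, the possible limits of $P_{ij}$ are exactly the numbers
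$$\tau\left(\frac{x|y-\omega|^2}{y|x-\omega|^2}\right),\qquad\text{where }\omega\in\mathbb C\text{ solves }\int\frac{\lambda^2}{|\lambda-\omega|^2}\,dF(\lambda)=\alpha .$$
They all exceed $1/2$ if and only if $\alpha<\int\lambda^2(\lambda+\sqrt{xy})^{-2}dF(\lambda)$. For such spectra the two theorems together show that the arctangent formula holds uniformly over links if and only if $d=o(p)$.

Section 2 reviews earlier work. Section 3 proves the finite-dimensional bound, and Section 4 finds the exact range. Section 5 discusses what remains open.

## 2 Overview of previous results

Artemiou and Li (2009) proved that $P_{ij}>1/2$ in the linear model under an exchangeability assumption on $\Sigma$. Ni (2011) obtained the value $\tau(\lambda_i/\lambda_j)$ under rotation invariance. His argument uses the fact that a ratio of two coordinates of a spherical vector is standard Cauchy (Arnold and Brockett, 1992).

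Artemiou and Li (2013) extended this value to model (1) with $d=1$. Under the usual linearity condition, $\operatorname{cov}(X,Y\mid\beta,\Sigma)=\Sigma\beta\gamma$ for a scalar $\gamma$, which cancels when two correlations are compared. For $d>1$, $\gamma$ is a vector whose direction depends on $\beta$, so $\beta\gamma$ need not be spherical. This is the obstacle we have to overcome.

Later work treats Hilbertian predictors (Jones and Artemiou, 2020) and mutual information in normal models (Artemiou, 2021). Jones, Artemiou and Li (2020) and Jones and Artemiou (2021) treat kernel principal components, with the invariance imposed in the feature space. To our knowledge, none of these results covers ordinary principal components under a nonlinear link of several indices.

Section 4 also draws on random matrix theory. The variance profile in Lemma 6 was found, in averaged form, by Ledoit and Péché (2011). Results on individual eigenvectors are given by Ding, Li and Yang (2024), Lin and Pan (2024), and the preprint arXiv:2612.09201. We claim no novelty for the phenomenon described in that lemma, and we include a direct proof of the version we need.

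## 3 Predictive power of PCA for the multi-index model

Write $\Sigma=V\Lambda V^\top=\operatorname{var}(X\mid\Sigma)$. We take $\Lambda$ to be nonrandom, since otherwise we can condition on it. Put
$$G=\beta^\top\beta,\qquad S=\beta^\top\Sigma\beta,\qquad\gamma=S^{-1}\operatorname{cov}(\beta^\top X,Y\mid\beta,\Sigma).$$

**Assumption 1** *The matrix $\beta$ has rank $d$ and is independent of $(X,\Sigma)$. Either $O\beta\overset{\mathcal D}=\beta$ for every orthogonal $O$, or $O\Sigma O^\top\overset{\mathcal D}=\Sigma$ for every orthogonal $O$.*

**Assumption 2** *Almost surely:*

1. *model (1) holds and $\operatorname{var}(Y\mid\beta,\Sigma)<\infty$;*
2. *$E(X\mid\beta^\top X,\beta,\Sigma)$ is linear in $\beta^\top X$;*
3. *$\gamma$ is a nonzero multiple of $g(G,S)$, for some nonrandom measurable $g$ with values in $\mathbb R^d\setminus\{0\}$.*

For $d=1$, part 3 says only that $\gamma\ne0$, and we have the hypotheses of Artemiou and Li (2013). For $d>1$ it says that the link is not designed with knowledge of the principal axes. It holds for elliptical $X$ and any fixed link with $\gamma\neq0$; see Corollary 1. Some such condition is necessary, because $Y=\gamma^\top\beta^\top X$ with $\gamma\perp\beta^\top v_i$ gives $P_{ij}=0$.

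**Lemma 1** *Under Assumptions 1 and 2, $\operatorname{corr}^2(Y,v_k^\top X\mid\beta,\Sigma)$ is proportional, as $k$ varies, to $\lambda_k(v_k^\top\beta\gamma)^2$. Moreover, $P_{ij}$ is an average of probabilities of the form*
$$P\{\lambda_i(Nu)_i^2>\lambda_j(Nu)_j^2\},\tag{2}$$
*where $N$ is a $p\times d$ standard normal matrix and the unit vector $u$ is a function of $(N^\top N,N^\top\Lambda N)$.*

PROOF. By (1), the conditional covariance of $Y$ with $X$ equals its conditional covariance with $E(X\mid\beta^\top X,\beta,\Sigma)$. By linearity the latter vector is $\Sigma\beta S^{-1}\beta^\top X$ plus a constant. Hence $\operatorname{cov}(X,Y\mid\beta,\Sigma)=\Sigma\beta\gamma$, which gives the first claim.

Attach independent random signs to the columns of $V$. In either case of Assumption 1 the law of $V^\top\beta$ is then invariant under orthogonal maps on the left. So $V^\top\beta=UG^{1/2}$, where $U$ is a uniform orthonormal $d$-frame independent of $G$. Condition on $G$ and represent $U$ as $N(N^\top N)^{-1/2}$. Then $S$ is a function of $(N^\top N,N^\top\Lambda N)$, and we take $u$ proportional to $(N^\top N)^{-1/2}G^{1/2}g(G,S)$. □

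To study (2) we condition on more than these two matrices, chosen so that rows $i$ and $j$ of $N$ have an explicit conditional density. In this section $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is the operator norm. For an integer $1\le r\le p/2$ let
$$\Delta=\lambda_r-\lambda_{p+1-r},\qquad \rho=\max(\lambda_i,\lambda_r)-\min(\lambda_j,\lambda_{p+1-r}),\qquad\eta=\frac\rho\Delta\sqrt{\frac dr}.$$
Note that $\eta\ge\sqrt{d/r}$. Until Theorem 1 we assume that $d\ge2$ and that $r/d$ exceeds a large absolute constant.

Let $T=(\Lambda-\bar\lambda I)/\rho$, where $\bar\lambda=(\lambda_r+\lambda_{p+1-r})/2$. The numbers $t_1=T_{ii}$ and $t_2=T_{jj}$ lie in $[-1,1]$. Let $b_1,b_2\in\mathbb R^d$ be rows $i,j$ of $N$, and put
$$b=(b_1,b_2),\qquad B=t_1b_1b_1^\top+t_2b_2b_2^\top .$$

Among the other coordinates choose $n=r-2$ disjoint pairs, each with one diagonal entry $t\ge\Delta/(2\rho)$ of $T$ and one entry $t'\le-\Delta/(2\rho)$. An orthogonal change of basis in the plane of a pair turns $\operatorname{diag}(t,t')$ into
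$$\begin{pmatrix}0&\delta\\ \delta&t+t'\end{pmatrix},\qquad\delta=\sqrt{-tt'}\ge\frac{\Delta}{2\rho}.$$
In the new basis, let the $n\times d$ matrices $N_1$ and $N_2$ collect the first and second rows of $N$ in the pairs. Let $D$ be the diagonal matrix of the $\delta$'s. Let $\mathcal F_0$ be generated by $N_2$ and the unpaired rows other than $i,j$. Define
$$L=\tfrac12(N_2^\top D^2N_2)^{-1/2},\qquad Z=2LN_2^\top DN_1,\qquad W=N_1^\top N_1-Z^\top Z.$$
The matrix $2DN_2L$ has orthonormal columns. Hence $Z$ is a $d\times d$ standard normal matrix, $W$ is standard Wishart with $n-d$ degrees of freedom, and $b,Z,W,\mathcal F_0$ are independent. Finally, put
$$\tilde Z=Z+LB,\quad\tilde G=W+Z^\top Z+bb^\top,\quad\nu=n-2d-1,\quad J=\nu W^{-1},\quad\Phi=LZ,$$
and let $\mathcal F$ be generated by $\mathcal F_0$, $\tilde Z$ and $\tilde G$.

**Lemma 2** *The matrices $N^\top N$ and $N^\top\Lambda N$ are $\mathcal F$-measurable. Given $\mathcal F_0$, the density of $(b,\tilde Z,\tilde G)$ is*
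$$c_{n,d}\,e^{-\operatorname{tr}\tilde G/2}(\det W)^{\nu/2}1\{W>0\},\qquad W=\tilde G-bb^\top-(\tilde Z-LB)^\top(\tilde Z-LB).\tag{3}$$
*For an $\mathcal F$-measurable unit vector $u$, define $\xi,e\in\mathbb R^2$ by*
$$\xi=b^\top u,\qquad e_k=b_k^\top(R_k-I)u,\qquad R_k=J-t_k(J\Phi^\top+\Phi J).$$
*Then, for every Lipschitz function $\phi$ on $\mathbb R^2$,*
$$E\,\partial_k\phi(\xi)=E\{\phi(\xi)(\xi_k+e_k)\},\qquad k=1,2.\tag{4}$$

PROOF. Up to $\mathcal F_0$-measurable summands, $N^\top N$ equals $\tilde G$, and $N^\top TN$ equals
$$N_2^\top DN_1+N_1^\top DN_2+B=(2L)^{-1}\tilde Z+\tilde Z^\top(2L)^{-1}.$$
This proves measurability. The map $(b,Z,W)\mapsto(b,\tilde Z,\tilde G)$ is triangular with unit Jacobian, which gives (3).

Given $\mathcal F$, the density of $b$ is therefore compactly supported, and it is continuously differentiable because $\nu>2$. Moving $b_k$ in the direction $u$ changes $W$ at the rate $-A+t_k(A\Phi+\Phi^\top A)$, where $A=ub_k^\top+b_ku^\top$. So the logarithm of (3) changes at the rate $-b_k^\top R_ku$. Integration by parts gives (4). □

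Equation (4) is Stein's characterization of the normal law with an error term $e$. To bound this term we use two standard facts about an $n'\times d$ standard normal matrix.

- Its singular values lie within $\sqrt d+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- If $n'\ge d+4$ and $t\ge1$, the reciprocal of its least singular value exceeds $3t\sqrt{n'}/(n'-d+1)$ with probability at most $t^{-(n'-d+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

Apply these to $b$, $Z$, $N_2$ and $W$. It follows that the four independent variables
$$\|b\|/\sqrt d,\qquad\|Z\|/\sqrt d,\qquad\sqrt d\,\|L\|/\eta,\qquad\sqrt{r/d}\,\|J-I\|\tag{5}$$
have fourth moments at most $C$. They are also all at most $C$ on an event $\mathcal G$ with $P(\mathcal G^c)\le C\exp(-d)$.

**Lemma 3** *If $\eta$ is smaller than an absolute constant, then $E|\xi|^2\le C$ and $E|e|^2\le C\eta^2$ for every $\mathcal F$-measurable unit vector $u$.*

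PROOF. Let $K\le2d$ be the supremum of $E|b^\top u|^2$ over such $u$. We compare $R_k$ with an $\mathcal F$-measurable matrix $\tilde R_k$. It is defined by the same formula from
$$\tilde\Phi=L\tilde Z,\qquad\tilde W=\tilde G-\tilde Z^\top\tilde Z,\qquad\tilde J=\nu\tilde W^{-1},$$
with $\tilde J=0$ if $\tilde W$ is singular. We have
$$\tilde\Phi-\Phi=L^2B,\qquad\tilde W-W=bb^\top-\Phi^\top B-B\tilde\Phi .$$
On $\mathcal G$ these identities show that $\|\tilde W-W\|\le Cd$, and that $\Phi$, $\tilde\Phi$, $\tilde J-I$ and $\tilde R_k-I$ have norms at most $C\eta$.

On $\mathcal G$ we also have $J-\tilde J=J(\tilde W-W)\tilde J/\nu$, and $|Bv|\le C\sqrt d\,|b^\top v|$ for every $v$. Therefore
$$\begin{aligned}
|(\Phi-\tilde\Phi)v|&\le C\eta^2d^{-1/2}\,|b^\top v|,\\
|(\Phi-\tilde\Phi)^\top v|&\le C\eta^2d^{-1/2}\,|b^\top(d\eta^{-2}L^2v)|,\\
|(J-\tilde J)v|&\le C\eta^2d^{-1/2}\,(|b^\top\tilde Jv|+|b^\top\tilde\Phi\tilde Jv|).
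\end{aligned}$$
Insert these bounds in the identities
$$\begin{aligned}J\Phi^\top-\tilde J\tilde\Phi^\top&=J(\Phi-\tilde\Phi)^\top+(J-\tilde J)\tilde\Phi^\top,\\ \Phi J-\tilde\Phi\tilde J&=\Phi(J-\tilde J)+(\Phi-\tilde\Phi)\tilde J.\end{aligned}$$
Since $e_k=b_k^\top(\tilde R_k-I)u+b_k^\top(R_k-\tilde R_k)u$ and $|b_k|\le C\sqrt d$, we obtain
$$|e|\le C\eta\sum_l|b^\top u_l|\qquad\text{on }\mathcal G.$$
Here the number of terms is an absolute constant, and each $u_l$ is $\mathcal F$-measurable with $|u_l|\le C$ on $\mathcal G$. Replacing $u_l$ by zero where $|u_l|>C$ changes nothing on $\mathcal G$. Hence $E(|e|^2;\mathcal G)\le C\eta^2K$.

By (5), $(E|e|^4)^{1/4}\le C\eta\sqrt d$, so $E(|e|^2;\mathcal G^c)\le C\eta^2d\exp(-d/2)$. Thus $E|e|^2\le C\eta^2(K+1)$.

Now take $\phi=\xi_k$ in (4) and sum over $k$. This gives
$$E|\xi|^2=2-E(\xi^\top e)\le2+C\eta(K+1).$$
Taking the supremum over $u$ shows that $K\le5$ once $C\eta\le1/2$. Both claims follow. □

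We can now state the main result of this section.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, $i<j$, and $r$ is a positive integer with $C(d-1)\le r\le p/2$. Then*
$$\left|P_{ij}-\frac2\pi\arctan\sqrt{\frac{\lambda_i}{\lambda_j}}\right|\le\frac{C}{\Delta\sqrt r}\min\left\{\rho\sqrt{d-1},\ (\lambda_i-\lambda_j)(d-1)\right\}.\tag{6}$$
*In particular, $P_{ij}>1/2$ whenever $\pi C(d-1)(\lambda_i+\lambda_j)\le\Delta\sqrt r$.*

The second term in the minimum is what gives $P_{ij}>1/2$ however close $\lambda_i$ and $\lambda_j$ are.

PROOF OF THEOREM 1. It suffices to treat (2). If $d=1$ then $u=\pm1$, and (2) equals $\tau(\lambda_i/\lambda_j)$. So let $d\ge2$, in which case $d\le2(d-1)$. Let $\theta$ be the polar angle of $\xi$. The event in (2) is $\{\tan^2\theta<\lambda_i/\lambda_j\}$, which has probability $\tau(\lambda_i/\lambda_j)$ when $\theta$ is uniform.

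For the first bound we may assume that $\eta$ is small, since otherwise the bound is trivial. There is a periodic Lipschitz function $\chi$ with $|\chi|\le2\pi$ and
$$\chi'(\theta)=1\{\tan^2\theta<\lambda_i/\lambda_j\}-\tau(\lambda_i/\lambda_j).$$
The functions $\xi_1\chi(\theta)$ and $\xi_2\chi(\theta)$ are Lipschitz in $\xi$, and $\partial_2(\xi_1\chi)-\partial_1(\xi_2\chi)=\chi'$. By (4) and Lemma 3,
$$|E\chi'(\theta)|=|E\{\chi(\theta)(\xi_1e_2-\xi_2e_1)\}|\le C\eta.$$

For the second bound, regard $t_1$ in (3) as a free parameter. Keep $u$ the same function of $\tilde Z$, $\tilde G$ and the variables generating $\mathcal F_0$. When $t_1=t_2$, the density is invariant under $b\mapsto bO$ for $2\times2$ orthogonal $O$, so $\theta$ is uniform.

The derivative of the log density in $t_1$ is $b_1^\top LZJb_1$. At every parameter value $(b,Z,W)$ has the same law. Given $(b,W,L)$, this derivative is therefore centered normal with standard deviation $|Lb_1||Jb_1|$. By (5) its expected absolute value is at most $C\eta\sqrt d$. Moving $t_1$ to $t_2$ thus changes any probability by at most
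$$C\eta\sqrt d\,(t_1-t_2)=\frac{Cd(\lambda_i-\lambda_j)}{\Delta\sqrt r}.$$

This proves (6). The last assertion follows from
$$\tau(\lambda_i/\lambda_j)-\frac12=\frac1\pi\arcsin\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}>\frac{\lambda_i-\lambda_j}{\pi(\lambda_i+\lambda_j)}.\qquad\square$$

The theorem carries over to dimension reduction for the conditional distribution, with a response of any dimension.

**Corollary 1** *Suppose Assumption 1 holds and $X=\Sigma^{1/2}X_0$, where $X_0$ is spherical, has identity covariance, and is independent of $(\beta,\Sigma)$. Suppose the law of $Y$ given $(X,\beta,\Sigma)$ is a fixed function of $(\beta^\top X,G,S)$. Then (6) holds with $f(Y)$ as the response, for every real $f$ such that $\operatorname{var}(f(Y)\mid\beta,\Sigma)<\infty$ and $\operatorname{cov}(\beta^\top X,f(Y)\mid\beta,\Sigma)\ne0$ almost surely.*

PROOF. Model (1) holds for $f(Y)$, and elliptical laws satisfy the linearity condition. The conditional law of $\beta^\top X$ depends only on $S$. Hence that of $(\beta^\top X,Y)$ depends only on $(G,S)$, and so does $\gamma$. □

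## 4 Exact range of the probability for many indices

We now let $d$ grow in proportion to $p$.

**Assumption 3** *The entries of $\beta$ are independent $N(0,1/p)$ variables, and $g$ depends on $S$ alone. As $p\to\infty$, $d/p\to\alpha\in(0,1)$.*

**Assumption 4** *The eigenvalues lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges to a law $F$ that dominates a positive multiple of Lebesgue measure on this interval. Consecutive eigenvalues differ by $O(p^{-1/2-\epsilon})$, uniformly, for some $\epsilon\in(0,1/2]$. Finally, $\lambda_i\to x$ and $\lambda_j\to y<x$.*

The condition on $g$ holds for elliptical $X$ and any nonrandom link. The spacing condition holds, for example, when the eigenvalues are the quantiles of $F$. Define
$$\Omega=\left\{\omega:\operatorname{Im}\omega\ge0,\ \int\frac{\lambda^2\,dF}{|\lambda-\omega|^2}=\alpha\right\},\qquad\psi(\omega)=\omega\left(\alpha-\int\frac{\lambda\,dF}{\lambda-\omega}\right).$$

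For real $\omega$, the integral defining $\Omega$ increases from $0$ to $\infty$ on $(-\infty,\lambda_-)$ and equals $1$ at zero. It is infinite on $[\lambda_-,\lambda_+]$, and it decreases from $\infty$ to $0$ on $(\lambda_+,\infty)$. Thus $\Omega$ has two real points, $-\kappa<0$ and $\kappa'>\lambda_+$. The integral is strictly decreasing in $\operatorname{Im}\omega$, so $\Omega$ is the graph of a continuous function over $[-\kappa,\kappa']$. It avoids $0$ and $[\lambda_-,\lambda_+]$.

The identity
$$\psi(\omega)-\psi(\omega')=(\omega-\omega')\left(\alpha-\int\frac{\lambda^2\,dF}{(\lambda-\omega)(\lambda-\omega')}\right)$$
shows that $\psi$ is real on $\Omega$, by taking $\omega'=\bar\omega$. By the Cauchy–Schwarz inequality it also shows that $\psi$ is injective on $\Omega$. So $\psi$ has a continuous inverse $\omega(\cdot):[s_-,s_+]\to\Omega$, where $s_-=\psi(-\kappa)>0$ and $s_+=\psi(\kappa')$. Since $\psi'(\omega)=\alpha-\int\lambda^2(\lambda-\omega)^{-2}dF$, the point $-\kappa$ is the unique maximizer of $\psi$ on $(-\infty,\lambda_-)$, and $\kappa'$ is its unique minimizer on $(\lambda_+,\infty)$.

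Put $A=\Lambda^{1/2}V^\top\beta$. Its columns are independent $N(0,\Lambda/p)$ vectors, $S=A^\top A$, and by Lemma 1
$$P_{ij}=P\{|(Ag(S))_i|>|(Ag(S))_j|\}.\tag{7}$$

We use two classical facts, neither of which needs the spacing condition or distinct eigenvalues.

- The empirical spectral distribution of $S$ converges in probability to a law $\mu$ with a continuous density and support $[s_-,s_+]$ (Marčenko and Pastur, 1967; Silverstein and Choi, 1995). The support is identified by the criterion that its complement is the image under $\psi$ of the real $\omega\notin\operatorname{supp}F$ with $\psi'(\omega)>0$.
- The extreme eigenvalues of $S$ converge in probability to $s_-$ and $s_+$ (Bai and Silverstein, 1998, 1999).

Write the singular value decomposition as $A=\sum_{l\le d}s_l^{1/2}h_lu_l^\top$, in random order and with random signs. Let $M=\Lambda^{-1}$. By the usual Jacobian formula (Muirhead, 1982), the frame $(u_l)$ is uniform and independent of $(s_l,h_l)_{l\le d}$. With respect to Lebesgue measure times the uniform measure on frames, the latter has density proportional to
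$$\prod_ls_l^{(p-d-1)/2}\prod_{l<l'}|s_l-s_{l'}|\,\exp\Big(-\frac p2\sum_ls_lh_l^\top Mh_l\Big).\tag{8}$$

For $k\in\{1,2\}$ we use the following notation, which is local to this section:
$$H=(h_1,\dots,h_k),\qquad D=\operatorname{diag}(s_1,\dots,s_k),\qquad W=\sum_{l>k}s_lh_lh_l^\top,$$
$$\langle T\rangle=H^\top TH,\qquad\Gamma=\langle\Lambda\rangle,\qquad\Lambda_H=\Lambda-\Lambda H\Gamma^{-1}H^\top\Lambda .$$
Constants may now depend on $\lambda_\pm$. Lemmas 4–6 allow ties in $\Lambda$ and do not use the spacing condition.

**Lemma 4** *For vectors $v,v'$ that are functions of $(H,D)$, and every $q\ge1$,*
$$E\left(\left|v^\top\Big(W-\frac{d-k}p\Lambda_H\Big)v'\right|^q\,\Big|\,H,D\right)\le C_q\,p^{-q/2}|v|^q|v'|^q .$$

PROOF. On $H^\perp$, the matrix $\Lambda_H$ is the inverse of the compression of $M$. By (8), the conditional law of $W$ is therefore that of $p^{-1}\Lambda_H^{1/2}NN^\top\Lambda_H^{1/2}$, where the law of the $p\times(d-k)$ standard normal matrix $N$ is reweighted by $|\varphi(N)|$, with
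$$\varphi(N)=\prod_{a\le k}\det(p^{-1}N^\top\Lambda_HN-s_aI).$$
Without the weight, the variable to be bounded is $p^{-1}$ times a centered sum of independent products of normal variables, and the bound is standard.

This variable depends only on $\Pi N$, where $\Pi$ projects onto the span of $\Lambda_H^{1/2}v$ and $\Lambda_H^{1/2}v'$. Fix $N_0=(I-\Pi)N$. The matrix $N^\top\Lambda_HN-N_0^\top\Lambda_HN_0$ has rank at most 4, and its entries have degree at most 2 in $\Pi N$. So $\varphi$ is a polynomial of degree at most 16 in $\Pi N$.

Moments of Gaussian polynomials of bounded degree are equivalent, with dimension-free constants (Janson, 1997, Chapter 5). Hence $E(\varphi^2\mid N_0)^{1/2}\le CE(|\varphi|\mid N_0)$. The Cauchy–Schwarz inequality, applied given $N_0$, transfers the bound to the weighted law. □

The next lemma is an identity of Schwinger–Dyson type. Let $e_n$ be the $n$th coordinate vector, and put
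$$Q_p(\lambda)=\frac D\lambda+\frac dp\lambda\Gamma^{-1}+\Big(1-\frac dp\Big)I-\langle M\rangle D .$$

**Lemma 5** *For a nonrandom diagonal matrix $T$ with $\|T\|\le1$, let*
$$\mathcal E_T=\sum_{n=1}^pT_{nn}\{I-p\langle e_ne_n^\top\rangle Q_p(\lambda_n)\},\qquad w=(1+p\operatorname{tr}\langle T^2\rangle)^{1/2}.$$
*Then $E\|\mathcal E_T/w\|^q\le C_q$ for every $q\ge1$.*

PROOF. Fix $a,b\le k$. Put $\zeta=(I-HH^\top)Th_a$ and $K=\zeta h_b^\top-h_b\zeta^\top$. Let $\mathcal V$ be the vector field on frames given by $\mathcal Vh_l=Kh_l$, with the $s_l$ held fixed.

This field is a combination of divergence-free rotation fields, with coefficients depending only on $H$. Its divergence under the uniform measure can therefore be computed on $k$-frames. There it moves only $h_b$, with velocity $\zeta$, along a sphere of dimension $p-k$. The divergence is
$$\delta_{ab}(\operatorname{tr}T-\operatorname{tr}\langle T\rangle)-(p-k)\langle T\rangle_{ab}.$$
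Adding the derivative of the exponent in (8) gives $E(\mathcal V\phi)=-E(\phi\Theta)$ for smooth $\phi$, where
$$\begin{aligned}\Theta={}&\delta_{ab}(\operatorname{tr}T-\operatorname{tr}\langle T\rangle)-(p-k)\langle T\rangle_{ab}\\&-p[(\langle TM\rangle-\langle T\rangle\langle M\rangle)D]_{ab}+p\,h_a^\top TWMh_b .\end{aligned}$$
Since $\Lambda_HMH=H-\Lambda H\Gamma^{-1}$, Lemma 4 shows that $\{\Theta-(\mathcal E_T)_{ab}\}/w$ has bounded moments of every order. It remains to bound $\Theta/w$.

Write $t^2=\operatorname{tr}\langle T^2\rangle$. Then $|\zeta|\le t$ and $|\mathcal Vw|\le w$. The derivatives of $\langle T\rangle$, $\langle TM\rangle$ and $\langle T\rangle\langle M\rangle$ along $\mathcal V$ are $O(t^2)$. Also
$$\mathcal V(h_a^\top TWMh_b)=\delta_{ab}\zeta^\top TWMh_b+O(\|W\|t^2).$$
Apply Lemma 4 to the first term on the right, noting that $\zeta^\top T\Lambda_HMh_b=O(t^2)$. As $\|W\|\le\|A\|^2$ has bounded moments, so does $\mathcal V\Theta/w^2$.

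For an integer $q\ge1$, take $\phi=\Theta^{2q-1}w^{-2q}$. This gives
$$E(\Theta/w)^{2q}\le(2q-1)E\{(\Theta/w)^{2q-2}|\mathcal V\Theta|/w^2\}+2qE|\Theta/w|^{2q-1}.$$
The left side is finite, and Hölder's inequality now bounds it by $C_q$. □

Define
$$\sigma(\lambda,s)=\frac{\lambda|\omega(s)|^2}{s|\lambda-\omega(s)|^2},\qquad\lambda\in[\lambda_-,\lambda_+],\quad s\in[s_-,s_+].$$
For other $s$, use the value at the nearer endpoint. This function is continuous and is bounded away from $0$ and $\infty$. Let $m=\lfloor p^{\epsilon/2}\rfloor$.

**Lemma 6** *Suppose $m$ diagonal entries of $\Lambda$ share a common value that tends to $x$. Let $\Pi$ project onto these coordinates. Then, in probability,*
$$\max_{l,l'\le d}\left|\frac pmh_l^\top\Pi h_{l'}-\delta_{ll'}\,\sigma(x,s_l)\right|\to0 .$$

PROOF. By Lemma 5, Markov's inequality and exchangeability, the following holds with probability tending to one. For every choice of one or two singular vectors as the columns of $H$,
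$$\|\mathcal E_T\|\le m^{1/4}w\quad\text{for }T=\Pi\text{ and for }T=(\Lambda/\lambda_+)^n,\ 0\le n\le p.\tag{9}$$
We may also require all $s_l$ to be within $o(1)$ of $[s_-,s_+]$.

Take any sequence of such outcomes and of choices of $H$. Pass to a subsequence along which $D$ converges and the matrix measures $\sum_n\langle e_ne_n^\top\rangle\delta_{\lambda_n}$ converge weakly, say to $\Xi$. Then $\Gamma$ converges, and $Q_p$ converges uniformly to some $Q$. We keep the symbols $s_a$ and $\Gamma$ for the limits. By (9),
$$\Xi(d\lambda)Q(\lambda)=F(d\lambda)I,\qquad\int d\Xi=I,\qquad\int\lambda\,d\Xi=\Gamma.\tag{10}$$

*The case $k=1$.* Equation (10) forces $Q\ge0$ on $[\lambda_-,\lambda_+]$ and $\int_{Q>0}dF/Q\le1$. As $F$ dominates a multiple of Lebesgue measure, $Q$ has no zero in this interval. Factor
$$\lambda Q(\lambda)=(\alpha/\Gamma)(\lambda-\omega_1)(\lambda-\omega_2),\qquad s_1=\alpha\omega_1\omega_2/\Gamma.$$
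The two integrals in (10) become
$$\int\frac{\lambda\,dF}{(\lambda-\omega_1)(\lambda-\omega_2)}=\frac{s_1}{\omega_1\omega_2},\qquad\int\frac{\lambda^2\,dF}{(\lambda-\omega_1)(\lambda-\omega_2)}=\alpha .$$
Together they give $\psi(\omega_1)=\psi(\omega_2)=s_1$.

If the roots were real and distinct, they would lie on the same side of $[\lambda_-,\lambda_+]$. Then $s_1<s_-$ or $s_1>s_+$, which is impossible. So the roots are conjugate, possibly real and equal. By the second integral one of them lies in $\Omega$, and so it is $\omega(s_1)$. Thus $Q=1/\sigma(\cdot,s_1)$.

*The case $k=2$.* Put $q_a=1/\sigma(\cdot,s_a)$. The first case, applied to each column, gives $\Xi_{aa}=F/q_a$. It also gives
$$Q_{11}=q_1+c\lambda,\qquad c=\alpha\{(\Gamma^{-1})_{11}-1/\Gamma_{11}\}\ge0.$$
The $(2,1)$ entry of (10) gives $\Xi_{21}=-Q_{21}F/(q_2Q_{11})$. This measure has total mass zero, so $Q_{21}$ vanishes somewhere in the interval. The $(1,1)$ entry gives
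$$c\lambda/q_1=Q_{21}^2/(q_2Q_{11}),$$
which holds on the whole interval by continuity. Evaluating at the zero of $Q_{21}$ shows that $c=0$, and hence $Q_{21}\equiv0$. By symmetry, $Q=\operatorname{diag}(q_1,q_2)$.

Finally, let $B=(p/m)\langle\Pi\rangle$, and let $x_p$ be the common eigenvalue. By (9),
$$\|I-BQ_p(x_p)\|\le m^{-1/4}(1+\operatorname{tr}B)^{1/2}.$$
Since $Q(x)$ is invertible, $B$ is bounded and tends to $Q(x)^{-1}$. The sequence was arbitrary, so the convergence is uniform. □

We also need to know which directions $g$ can come from a link that does not depend on $(\beta,\Sigma)$ at all. For $s>0$ let $g_s(S)=(S-sI)^{-1}e_1$.

**Lemma 7** *Fix $p$, $d$, $\Lambda$ and $s>0$, and let $X\mid\Sigma\sim N(0,\Sigma)$. There are nonrandom bounded smooth functions $f_n$ such that the models $Y=f_n(\beta^\top X)+\varepsilon$, with independent noise of finite variance, satisfy Assumption 2. Their probabilities $P_{ij}$ converge to (7) with $g=g_s$.*

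PROOF. For the link $z_1\exp(-t|z|^2/2)$ with $t>0$, a Gaussian integral gives
$$\gamma=\gamma_t(S)=\prod_l(1+ts_l)^{-1/2}\,(I+tS)^{-1}e_1 .$$
Let $\mathcal K$ be a compact set of positive definite matrices. With principal square roots, $t\mapsto\gamma_t$ is a holomorphic map from $\mathbb C\setminus(-\infty,0]$ into the Banach space $C(\mathcal K;\mathbb C^d)$. Its image in the quotient by the closed span of $\{\gamma_t:t>0\}$ vanishes for $t>0$, and hence everywhere. So for complex $t$, the real and imaginary parts of $\gamma_t$ are uniform limits on $\mathcal K$ of finite real combinations of the $\gamma_{t'}$ with $t'>0$.

Let $t\to-1/s$ from the upper half-plane. If $s$ is not an eigenvalue of $S$, then $\gamma_t(S)$ tends to $g_s(S)$ times a nonzero scalar that is real or purely imaginary. Thus $\operatorname{Re}\gamma_t+\operatorname{Im}\gamma_t$ tends to a nonzero real multiple of $g_s$. Letting $\mathcal K$ increase, we obtain finite combinations $f_n$ of the links above whose vectors $\gamma$ converge almost surely to a nonzero multiple of $g_s(S)$.

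For large $n$ these vectors are real analytic in $S$ and not identically zero, so they are almost surely nonzero. With $g=g_s$, a tie in (7) requires a nonzero polynomial in $A$ to vanish, and so has probability zero. The probabilities therefore converge. □

**Theorem 2** *Suppose Assumptions 1–4 hold, and let*
$$\vartheta(\omega)=\frac2\pi\arctan\left(\sqrt{\frac xy}\,\frac{|y-\omega|}{|x-\omega|}\right).$$
*Then*
$$\inf_gP_{ij}\to\min_\Omega\vartheta,\qquad\sup_gP_{ij}\to\max_\Omega\vartheta .$$
*Moreover, every number in $[\min_\Omega\vartheta,\max_\Omega\vartheta]$ is the limit of $P_{ij}$ along a sequence of models $Y=f_p(\beta^\top X)+\varepsilon$ with normal predictors and nonrandom bounded smooth links.*

PROOF. Choose two blocks of $m$ consecutive indices, one containing $i$ and the other $j$. They are disjoint for large $p$. Replace the eigenvalues in these blocks by $\lambda_i$ and $\lambda_j$, respectively. The Kullback–Leibler divergence between the two laws of $A$ is
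$$O(dm^3p^{-1-2\epsilon})=o(1).$$
By Pinsker's inequality, (7) changes by $o(1)$ uniformly in $g$. We may therefore work with the modified spectrum. Let $\Pi$ and $\Pi'$ project onto the two blocks.

Write
$$z=\frac{Ag(S)}{|Ag(S)|}=\sum_lc_lh_l,\qquad\sum_lc_l^2=1.$$
The $c_l$ depend only on $(s_l,u_l)_{l\le d}$. By (8), multiplying the $h_l$ by independent random signs leaves the joint law unchanged. With respect to these signs, $(p/m)|\Pi z|^2$ has mean $\sum_lc_l^2(p/m)h_l^\top\Pi h_l$ and variance at most $2\max_{l\ne l'}\{(p/m)h_l^\top\Pi h_{l'}\}^2$. Lemma 6 therefore gives, uniformly in $g$,
$$\frac pm|\Pi z|^2=\sum_lc_l^2\sigma(x,s_l)+o_P(1).$$
The same holds for $\Pi'$ with $y$ in place of $x$.

Rotations within the two blocks preserve both $S$ and the law of $A$. Hence $(z_i,z_j)$ has the law of $(|\Pi z|\,\theta,|\Pi'z|\,\theta')$, where $\theta$ and $\theta'$ are first coordinates of uniform unit vectors in $\mathbb R^m$, independent of each other and of $z$. The distribution function of $\theta'/\theta$ converges uniformly to that of the standard Cauchy law. Consequently, uniformly in $g$,
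$$P_{ij}=E\,\tau\left(\frac{\sum_lc_l^2\sigma(x,s_l)}{\sum_lc_l^2\sigma(y,s_l)}\right)+o(1).\tag{11}$$
Since $\tau\{\sigma(x,s)/\sigma(y,s)\}=\vartheta(\omega(s))$, the expectation lies between $\min_\Omega\vartheta$ and $\max_\Omega\vartheta$.

For attainment, take $g=g_s$, where the density of $\mu$ is positive at $s$. Then $c_l^2$ is proportional to $s_l(u_l^\top e_1)^2/(s_l-s)^2$. The vector $(u_l^\top e_1)_l$ is uniform on the sphere and independent of the eigenvalues. So for each $\delta>0$, in probability,
$$\sum_l\frac{(u_l^\top e_1)^2}{(s_l-s)^2+\delta^2}\to\int\frac{d\mu(t)}{(t-s)^2+\delta^2}.$$
The right side tends to infinity as $\delta\to0$. Thus the total unnormalized weight tends to infinity in probability. The weight outside any fixed neighborhood of $s$ stays bounded in probability. By (11), $P_{ij}\to\vartheta(\omega(s))$.

Such points $s$ are dense in $[s_-,s_+]$, and $\vartheta\circ\omega$ maps this interval continuously onto $[\min_\Omega\vartheta,\max_\Omega\vartheta]$. A diagonal choice of $s$, followed by Lemma 7 applied to the original spectrum for each $p$, completes the proof. □

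The worst case is explicit throughout the range in which the tendency survives. Recall that $\kappa>0$ solves $\int\lambda^2(\lambda+\kappa)^{-2}dF=\alpha$.

**Corollary 2** *Under the conditions of Theorem 2, let*
$$\alpha^*=\int\frac{\lambda^2}{(\lambda+\sqrt{xy})^2}\,dF(\lambda).$$
*If $\alpha\le\alpha^*$, then*
$$\inf_gP_{ij}\to\frac2\pi\arctan\left(\sqrt{\frac xy}\,\frac{y+\kappa}{x+\kappa}\right).$$
*This limit exceeds $1/2$ for $\alpha<\alpha^*$ and equals $1/2$ for $\alpha=\alpha^*$. If $\alpha>\alpha^*$, there are nonrandom bounded smooth links for which $\lim P_{ij}<1/2$.*

PROOF. The inequality $\alpha\le\alpha^*$ is equivalent to $\kappa^2\ge xy$, and the cases of equality correspond. We have
$$\frac{x|y-\omega|^2}{y|x-\omega|^2}=1+\frac{x-y}y\cdot\frac{|\omega|^2-xy}{|x-\omega|^2}.$$
Thus $\vartheta(-\kappa)-1/2$ has the sign of $\kappa^2-xy$.

For $\omega\in\Omega$, the bound $|\lambda-\omega|\le\lambda+|\omega|$ implies $|\omega|\ge\kappa$. If $\kappa^2\ge xy$, it follows that
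$$\frac{|\omega|^2-xy}{|x-\omega|^2}\ge\frac{|\omega|^2-xy}{(x+|\omega|)^2}\ge\frac{\kappa^2-xy}{(x+\kappa)^2},$$
because the middle expression increases with $|\omega|$. So the minimum of $\vartheta$ is attained at $-\kappa$. Now apply Theorem 2. □

For example, let the spectrum be evenly spaced over $[1,9]$, and compare the first component with the last. With one index the probability is $\tau(9)\approx0.80$. The critical ratio is $\alpha^*=(9.5-6\log3)/8\approx0.36$.

The last corollary shows that the order in Theorem 1 is optimal under both kinds of invariance.

**Corollary 3** *Suppose Assumptions 1 and 4 hold and $X\mid\Sigma\sim N(0,\Sigma)$. Let $\beta$ have independent $N(0,1/p)$ entries, or let $\beta$ be nonrandom and $\Sigma$ rotation invariant. Let $\mathcal R_p$ be the supremum of $|P_{ij}-\tau(\lambda_i/\lambda_j)|$ over nonrandom bounded smooth links with $\gamma\neq0$ almost surely. Then $\mathcal R_p\to0$ if and only if $d=o(p)$. If $d/p\to\alpha$ and $\alpha>0$ is small enough, then*
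$$c_1\sqrt\alpha\le\liminf\mathcal R_p\le\limsup\mathcal R_p\le c_2\sqrt\alpha,$$
*where $c_1,c_2>0$ depend only on $F$, $x$ and $y$.*

PROOF. In Theorem 1 take $r$ to be a small fixed fraction of $p$. Then $\Delta$ is bounded away from zero, so $\mathcal R_p=O(\sqrt{d/p})$.

For normal $\beta$, Theorem 2 gives $\liminf\mathcal R_p\ge\tau(x/y)-\vartheta(-\kappa)>0$. As $\alpha\to0$ we have $\alpha\kappa^2\to\int\lambda^2dF$, so this difference is of exact order $\sqrt\alpha$. If $d/p\not\to0$, apply the same bound along a subsequence, to links that use only $\lfloor\alpha p\rfloor$ of the indices for a small $\alpha$.

For nonrandom $\beta$, note that the probability for normal coefficients is an average over $G$. By the representation $V^\top\beta=UG^{1/2}$, each term of the average is the probability for a rotation invariant $\Sigma$ and a fixed coefficient matrix with Gram matrix $G$. Some term is at most the average. A linear change of the argument of the link converts that Gram matrix into the given one. So the lower bounds carry over. □

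## 5 Discussion

The single-index formula owes its exactness to the cancellation of a scalar, but its approximate validity is much wider. For a well spread spectrum it holds for every link as long as the number of indices is small compared with the number of predictors. This is the usual situation in sufficient dimension reduction, so the formula remains available there as a rationale for screening by principal components.

When the indices are numerous, their covariance matrix carries enough information about the principal axes for a fixed nonlinear link to favor the minor ones. Theorem 2 measures this effect exactly, and Corollary 2 locates the point at which it outweighs the advantage of a larger variance.

Theorem 1 is nonasymptotic and allows either invariance assumption. The exact range in Theorem 2 is proved only for normal coefficients and for spectra without gaps or isolated spikes. We have not determined the exact range for a nonrandom $\beta$ with rotation invariant $\Sigma$, where Corollary 3 gives only the order of the error.
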